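# Exact window conditions for the strong consistency of kernel transition density estimators under Harris recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimates of the transition density $t(x,y)$ of a Harris recurrent Markov chain, positive or null, at a point where the transition and invariant densities are continuous and positive. For nonincreasing windows with a doubling property, we give a necessary and sufficient condition for almost sure convergence. It consists of a moment condition on a return time and a series test on the truncated Green function. For Lebesgue densities it applies to every bounded nonnegative kernel on the unit ball that is nonincreasing along rays. It extends to monotone weights for other dominating measures under a mild condition on small balls. A second criterion, exact when the dominating measure has no atoms near $y$, decides whether all the estimates in a general class of weights converge. For uniformly ergodic chains we also remove the squares from the window condition of Dorea (2002).

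**Keywords:** kernel estimates; transition density; null recurrence; regeneration.

**Mathematical subject classification:** 62G07, 62M05, 60F15.

## 1 Introduction

Consider a Markov chain $\{X_n\}_{n\ge1}$ on a Borel set $E\subset R^d$ whose transition kernel has the form $P(u,dv)=t(u,v)\nu(dv)$, with $\nu$ σ-finite. Fix $x,y\in E$ and windows $h_n\to0$. Given $\nu$-densities $a_n$ and $b_n$ that concentrate near $x$ and $y$, we estimate $t(x,y)$ by

$$t_n(x,y)=\frac{\sum_{k=1}^n a_n(X_k)\,b_n(X_{k+1})}{\sum_{k=1}^n a_n(X_k)},\qquad 0/0=0. \tag{1}$$

When $\nu$ is Lebesgue measure, the usual weights are

$$a_n(u)=h_n^{-d}K\Big(\frac{x-u}{h_n}\Big),\qquad b_n(v)=h_n^{-d}K\Big(\frac{y-v}{h_n}\Big). \tag{2}$$

Write $B(z,r)$ for the closed ball in $E$, and put

$$\gamma_n(z)=\nu(B(z,h_n)),\qquad \Gamma_n=\gamma_n(x)\gamma_n(y).$$

Kernel estimates of transition densities go back to Roussas (1969). Dorea (2002) introduced the general form (1). She proved its strong consistency at continuity points, for stationary uniformly ergodic chains, under the condition

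$$\sum_n\exp\{-\alpha n\Gamma_n^2\}<\infty\quad\text{for all }\alpha>0. \tag{3}$$

Regeneration allows weaker assumptions on the chain. Athreya and Atuncar (1998) used it for real-valued Harris chains. Azaïs, Delyon and Portier (2018) used it to estimate the stationary density uniformly, in probability, under moment conditions on return times. Karlsen and Tjøstheim (2001) developed kernel estimation for null recurrent chains whose return times have regularly varying tails, and Gao, Kanaya, Li and Tjøstheim (2015) obtained uniform rates in that setting. These papers give sufficient conditions on the window. Exact conditions are known for density estimation from independent samples (see Devroye and Penrod (1984)), but we know of none for the almost sure convergence of (1) in a general recurrent chain.

We give such conditions at points where $t$ and the invariant density are continuous and positive, for nonincreasing windows with $\Gamma_n=O(\Gamma_{2n})$. Stationarity, aperiodicity, mixing, positive recurrence and regular variation are not assumed. Theorem 1 gives the exact condition for each standard kernel on the unit ball. Theorem 2 gives the exact condition for the whole class of weights, when $\nu$ has no atoms near $y$. Theorem 3 returns to positive recurrent chains with arbitrary windows and replaces $\Gamma_n^2$ in (3) by $\Gamma_n$.

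As an illustration, take a centered random walk on the line with finite variance and a continuous positive step density, and let $h_n=n^{-1/4}(\log n)^s$. The estimate with the uniform or the Epanechnikov kernel is strongly consistent if and only if $s>1/2$. All admissible weights give strong consistency if and only if $s>1$.

## 2 Preliminaries and Main Results

A Harris recurrent chain has a σ-finite invariant measure $\pi$, unique up to a factor, and it visits each set of positive $\pi$-measure infinitely often from every starting point. In our setting $\pi(du)=p(u)\nu(du)$. Put $\Pi(du,dv)=\pi(du)P(u,dv)$ and $\Pi f=\int f\,d\Pi$. The letters $c,c',\dots$ denote positive constants that may change from line to line.

Following Dorea (2002), we write $z\in C_\nu(f)$ if, for each $\epsilon>0$, the inequality $|f-f(z)|\le\epsilon$ holds $\nu$-a.e. on some neighborhood of $z$.

**Condition 1.** (a) The chain is Harris recurrent. Its initial law is arbitrary.

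(b) $x\in C_\nu(p)$, $p(x)>0$ and $(x,y)\in C_{\nu^2}(t)$.

(c) $h_n\to0$, and $\gamma_n(x)$ and $\gamma_n(y)$ are positive and finite.

**Condition 2.** $t(x,y)>0$, the sequence $h_n$ is nonincreasing, and $\Gamma_n\le\kappa\Gamma_{2n}$ for some $\kappa\ge2$ and all $n$.

The last requirement holds, for instance, when $n\Gamma_n$ is nondecreasing.

**Definition 1.** Two sequences $a_n,b_n$ of probability densities with respect to $\nu$ are *admissible weights* if they have the following properties. They may differ even when $x=y$.

(a) The functions $\gamma_n(x)a_n$ and $\gamma_n(y)b_n$ are uniformly bounded.

(b) For each $\delta>0$ we have $\int_{B(x,\delta)}a_n\,d\nu\to1$ and $\int_{B(y,\delta)}b_n\,d\nu\to1$, and the functions

$$R_{n,\delta}(u,v)=a_n(u)1\{u\notin B(x,\delta)\}+a_n(u)b_n(v)1\{(u,v)\notin B(x,\delta)\times B(y,\delta)\}$$

tend to zero $\Pi$-a.e. and are dominated, for large $n$, by one $\Pi$-integrable function.

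**Definition 2.** Admissible weights are *regular* if:

(a) there are numbers $w_n\asymp\gamma_n(x)$ and $w_n'\asymp\gamma_n(y)$ such that $w_na_n$ and $w_n'b_n$ are pointwise nonincreasing in $n$;

(b) the integrals $\int_{B(x,h_n)}a_n\,d\nu$ and $\int_{B(y,h_n)}b_n\,d\nu$ are bounded away from zero.

Weights are *local* if $a_n$ vanishes off $B(x,h_n)$ and $b_n$ vanishes off $B(y,h_n)$.

**Remark 1.** Local weights satisfy Definition 1(b) automatically. Suppose that $h_n$ is nonincreasing. For every $\nu$, the *uniform weights* $1_{B(x,h_n)}/\gamma_n(x)$ and $1_{B(y,h_n)}/\gamma_n(y)$ are regular and local. So are the weights (2) on $E=R^d$, if $K$ is a bounded density on the unit ball that is nonincreasing along rays. The Gaussian kernel gives regular weights when $p$ is bounded or integrable.

### The return time and the Green function

Suppose that Condition 1 holds and $t(x,y)>0$. Write $p_0=p(x)$ and $t_0=t(x,y)$. Fix any $\rho>0$ such that $U=B(x,\rho)$ and $V=B(y,\rho)$ have finite measure and

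$$p_0/2\le p\le 2p_0\ \text{ a.e. on }U,\qquad t_0/2\le t\le 2t_0\ \text{ a.e. on }U\times V. \tag{4}$$

Our criteria depend on the chain only through

$$\tau=\min\{k\ge1:X_{1+k}\in U\}\qquad\text{and}\qquad G(n)=\sum_{k=1}^n\mathbb P(X_k\in U).$$

We write $\mathbb E_U$ for expectation when $X_1$ has law $\nu(\cdot\cap U)/\nu(U)$.

### Regeneration

Let $C$ be the set of $u\in U$ such that $t_0/2\le t(u,\cdot)\le2t_0$ a.e. on $V$. Then $\nu(U\setminus C)=0$, so a.s. the chain avoids $U\setminus C$ after time 1. If $\nu\{y\}=0$, choose $\delta\in(0,\rho)$ such that $V'=V\setminus B(y,\delta)$ has positive measure. Otherwise put $\delta=\rho$ and $V'=V$. With $\mu=\nu(\cdot\cap V')/\nu(V')$, there is $\beta\in(0,1)$ such that

$$P(u,\cdot)\ge\beta\mu(\cdot),\qquad u\in C. \tag{5}$$

We use the splitting construction (Nummelin (1984), Chapters 4 and 5). At each visit to $C$ a coin with success probability $\beta$ is tossed. The next state is drawn from $\mu$ after a success, and from $(P(u,\cdot)-\beta\mu)/(1-\beta)$ after a failure. Let $\sigma_0<\sigma_1<\cdots$ be the times of success. The *cycles* $(X_k:\sigma_{i-1}<k\le\sigma_i)$, $i\ge1$, are i.i.d. and independent of $\sigma_0$. Put

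$$\ell_i=\sigma_i-\sigma_{i-1},\quad T_k=\sum_{i=1}^k\ell_i,\quad N_n=\#\{i\ge1:\sigma_i\le n\},\quad g(n)=\frac n{\mathbb E(\ell_1\wedge n)},$$

and, for $f\ge0$,

$$\xi_i(f)=\sum_{\sigma_{i-1}<k\le\sigma_i}f(X_k,X_{k+1}),\qquad S_m(f)=\sum_{i=1}^m\xi_i(f).$$

The mean occupation measure of a cycle is invariant, so we may normalize $\pi$ to have $\mathbb E\xi_1(f)=\Pi f$. The sequence $\xi_i(f)$ is stationary and 1-dependent. If $f(u,\cdot)$ is constant on $V'$ for each $u$, then $\xi_i(f)$ depends on the $i$th cycle alone. Note also that $g$ is nondecreasing and tends to infinity.

**Lemma 1.** *Let $M\ge1$ and $\Gamma>0$. Suppose that $f$ vanishes off $C\times E$, that $0\le\Gamma f\le M$ and that $\Pi f\le M$. The constants below depend only on $M$, $\beta$ and, where indicated, $\epsilon$.*

*(a) We have $\mathbb E\xi_1(f)^2\le c/\Gamma$. For $0<\epsilon\le1$ and $k\ge1$,*

$$\mathbb P\Big(\max_{m\le k}|S_m(f)-m\Pi f|>\epsilon k\Big)\le4\exp\{-c_\epsilon k\Gamma\}, \tag{6}$$

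*and this remains true if one summand $\xi_i(f)-\Pi f$ is omitted. If $k\Gamma\ge1$, then*

$$\mathbb P\Big(\sup_{m\ge k}|S_m(f)/m-\Pi f|>\epsilon\Big)\le c_\epsilon'\exp\{-c_\epsilon k\Gamma\}. \tag{7}$$

*(b) If also $\sup_u\int\Gamma f(u,v)P(u,dv)\le M\gamma$, where $0<\gamma\le\beta^2/16$, then*

$$\mathbb P(\Gamma\xi_1(f)>s)\le\Gamma\gamma^{s/(4M)},\qquad s\ge4M. \tag{8}$$

Call a sequence $\psi$ *moderate* if it is positive, nondecreasing and unbounded, and $\psi(2n)=O(\psi(n))$.

**Lemma 2.** *(a) As $n\to\infty$, $G(n)\asymp\mathbb EN_n\asymp g(n)$. Moreover,*

$$\mathbb P(T_k>n/4)\le\frac{4k}{g(n)},\qquad \mathbb P(T_k\le n)\le\exp\Big\{1-\frac k{2g(n)}\Big\}. \tag{9}$$

*(b) For moderate $\psi$, $\mathbb E_U\psi(\tau)<\infty$ if and only if $\mathbb E\psi(\ell_1)<\infty$.*

The next lemma separates the length of the longest cycle from the fluctuations produced by the other cycles. This is what avoids a logarithmic loss in Theorem 1.

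**Lemma 3.** *Let $\psi$ be moderate and put $n_j=\min\{n:\psi(n)\ge2^j\}$, $j\ge1$.*

*(a) If $\mathbb E\psi(\ell_1)<\infty$, there is a summable sequence $q_j$ with the following property. Let $k\le g(n_j)/16$. For each $i\le k$, let $F_i$ be an event determined by the cycles other than the $i$th, with $\mathbb P(F_i)\le\eta^2$. Then*

$$\mathbb P\big(\{T_k>n_j/2\}\cap F_1\cap\dots\cap F_k\big)\le\eta\,k\,2^{-j}q_j. \tag{10}$$

*(b) $N_n/\psi(n)\to\infty$ a.s. if and only if $\mathbb E\psi(\ell_1)<\infty$ and $g(n)/\psi(n)\to\infty$.*

**Remark 2.** The proof of Lemma 1 uses the argument of Khas'minskii (1959). Lemma 2(a) is essentially the renewal estimate of Erickson (1973); see Chen (1999) for the role of $G$ in Harris chains. Lemma 2(b) uses the good-λ method of Burkholder (1973). Lemma 3(b) is a variant of the theorem of Feller (1946) on sums with infinite mean.

### Main results

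Except in Lemma 3, where $\psi$ is general, we put $n_j=\min\{n:\Gamma_n\le2^{-j}\}$.

**Theorem 1.** *Assume Conditions 1 and 2, and suppose that*

$$\gamma_n(y)\to0\quad\text{and}\quad\gamma_n(y)=O(|\log\Gamma_n|^{-\theta})\ \text{ for some }\theta>0. \tag{11}$$

*Fix any regular local weights. Then $t_n(x,y)\to t(x,y)$ a.s. if and only if both*

$$\mathbb E_U\big(1/\Gamma_\tau\big)<\infty \tag{12}$$

*and*

$$\sum_{j}\exp\{-\alpha2^{-j}G(n_j)\}<\infty\quad\text{for all }\alpha>0. \tag{13}$$

*For regular weights that are not local, (12) and (13) are still sufficient, and they are necessary provided $G(n)\Gamma_n\to\infty$.*

For Lebesgue measure on $R^d$, (11) is automatic because $\gamma_n(y)=\Gamma_n^{1/2}$.

**Theorem 2.** *Assume Conditions 1 and 2. If*

$$\mathbb E_U\Big(\frac{\log(\tau+1)}{\Gamma_\tau}\Big)<\infty\qquad\text{and}\qquad\frac{G(n)\Gamma_n}{\log n}\to\infty, \tag{14}$$

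*then $t_n(x,y)\to t(x,y)$ a.s. for every choice of admissible weights. If $\nu$ has no atoms in some neighborhood of $y$ and (14) fails, there are admissible local weights for which $t_n(x,y)$ is not strongly consistent.*

**Theorem 3.** *Assume Condition 1 with $\pi$ a probability measure, and let the weights be admissible. Suppose that $t(x,y)>0$ or that the chain is uniformly ergodic. If*

$$\sum_n\exp\{-\alpha n\Gamma_n\}<\infty\quad\text{for all }\alpha>0, \tag{15}$$

*then $t_n(x,y)\to t(x,y)$ a.s. In the uniformly ergodic case, Definition 1(b) may be replaced by*

$$\int a_n\,d\pi\to p(x),\qquad\int a_n(u)b_n(v)\,\Pi(du,dv)\to p(x)t(x,y). \tag{16}$$

For a large class of null recurrent chains, each of the first two criteria reduces to one series.

**Corollary 1.** *Assume Conditions 1 and 2 and (11). Suppose that $G(mn)\le c\,m^{b}G(n)$ for some $b<1$, all $m\ge1$ and all large $n$. Consider the test*

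$$\sum_{n:\,G(n)>0}\frac{\psi(n+1)-\psi(n)}{G(n)}<\infty. \tag{17}$$

*For regular local weights, the following are equivalent:*

*(a) $t_n(x,y)\to t(x,y)$ a.s.;*

*(b) (17) holds with $\psi(n)=1/\Gamma_n$;*

*(c) $\Gamma_n\sum_{k\le n}1_U(X_k)\to\infty$ a.s.*

*Furthermore, (14) is equivalent to (17) with $\psi(n)=\log(n+1)/\Gamma_n$.*

**Remark 3.** (a) Since $\Gamma_n$ is bounded, (3) implies (15). For Lebesgue measure and $h_n=n^{-s}$, the permitted range grows from $0<s<1/(4d)$ to $0<s<1/(2d)$. Definition 1(b) is our form of the tail assumption of Dorea (2002). We impose it on the product weight, where her proof uses it, and we exclude loss of mass at infinity. Its substitute (16) is the asymptotic unbiasedness (20)–(21) on which her proof rests. When $t(x,y)=0$, we treat only uniformly ergodic chains.

(b) For positive recurrent chains, $G(n)\asymp n$ and $\mathbb E_U\tau<\infty$, so (13) implies (12). Also, (13) then holds if $n\Gamma_n/\log\log n\to\infty$, which is the familiar condition for independent samples. In the setting of Corollary 1, statement (c) shows that no iterated logarithm is needed. That setting includes every regularly varying $G$ of index less than one.

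(c) Take a random walk on $R^d$, $d\le2$, started at a point. Suppose that its steps are centered, have finite variance, and have a continuous density that is positive at $y-x$. The walk is Harris recurrent with $p$ constant. By the local limit theorem, $G(n)\asymp\sqrt n$ if $d=1$ and $G(n)\asymp\log n$ if $d=2$. Under Condition 2, regular local weights therefore give strong consistency exactly when

$$\sum_n\frac1{n^{3/2}h_n^2}<\infty\quad(d=1),\qquad\qquad\sum_{n\ge2}\frac1{n(\log n)^2h_n^4}<\infty\quad(d=2).$$

For $d=1$, (14) amounts to inserting a factor $\log n$ in the first series. For $d=2$, no window satisfies (14).

(d) Neither of (12) and (13) implies the other. For independent observations and $\Gamma_n\asymp1/n$, only (12) holds. For the walk on the line and $h_n=n^{-1/4}(\log n)^{1/2}$, only (13) holds.

## 3 Proof of the Results

**Proof of Lemma 1.** (i) Let $\phi\ge0$ vanish off $C\times E$, and suppose that $\int(e^{\phi(u,v)}-1)P(u,dv)\le\beta/2$ for all $u$. We show that

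$$\mathbb Ee^{\xi_1(\phi)}-1\le2\,\Pi(e^\phi-1). \tag{18}$$

Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$ and the coins tossed before time $k$. The variable

$$Y_k=\big(e^{\phi(X_k,X_{k+1})}-1\big)1\{\sigma_0<k\le\sigma_1\}$$

is $\mathcal F_{k+1}$-measurable, and $\mathbb E(Y_k|\mathcal F_k)\le\frac12\mathbb P(\sigma_1=k|\mathcal F_k)$. Hence $\mathbb E(\sum_{k\ge m}Y_k|\mathcal F_m)\le1/2$ for every $m$. Now

$$e^{\xi_1(\phi)}-1=\sum_{r\ge1}\ \sum_{k_1<\dots<k_r}Y_{k_1}\cdots Y_{k_r}.$$

By successive conditioning, the $r$th term has mean at most $2^{1-r}\Pi(e^\phi-1)$. This gives (18).

(ii) Take $\phi=\lambda\Gamma f$ with $e^{\lambda M}=1+\beta/2$. Then $e^\phi-1\le2\phi$, and (18) yields

$$\mathbb E(\Gamma\xi_1(f))^r\le c\,r!\,\lambda^{-r}\Gamma,\qquad r\ge1.$$

The case $r=2$ is the second moment bound. Bernstein's maximal inequality, applied separately to the even and the odd indices, gives (6), with or without an omitted summand. Summing over the ranges $2^ik\le m\le2^{i+1}k$ gives (7).

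(iii) For (b), choose instead $e^{\lambda M}=\gamma^{-1/2}$. By convexity, $e^\phi-1\le\gamma^{-1/2}\Gamma f/M$, so (18) applies. For $s\ge4M$, Markov's inequality gives

$$\mathbb P(\Gamma\xi_1(f)>s)\le\frac{2\Gamma\gamma^{-1/2}}{\gamma^{-s/(2M)}-1}\le4\Gamma\gamma^{s/(2M)-1/2}\le\Gamma\gamma^{s/(4M)}.\qquad\square$$

**Proof of Lemma 2.** (i) The first bound in (9) is Markov's inequality for $\sum_{i\le k}(\ell_i\wedge n)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the second follows from

$$\mathbb P(T_k\le n)\le e\,\big(\mathbb Ee^{-(\ell_1\wedge n)/n}\big)^k.$$

Summing the second bound over $k$ gives $\mathbb EN_n\le2e\,g(n)$. By the first, $N_n\ge\lfloor g(n)/8\rfloor$ with probability at least $\frac12\mathbb P(\sigma_0\le n/2)$. Finally, the expected number of successes up to time $n$ is $\beta\sum_{k\le n}\mathbb P(X_k\in C)$, so $\mathbb EN_n=\beta G(n)+O(1)$. This proves (a).

(ii) The visits to $C$ divide $[\sigma_0,\sigma_1]$ into gaps $\tau_1,\dots,\tau_I$, with sum $\ell_1$ and maximum $\tau^*$. The gap that follows $\sigma_1$ has the same law as $\tau_1$. The Markov property and the occupation formula for a cycle therefore give

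$$\mathbb E\sum_{i\le I}\psi(\tau_i)=\int_C\mathbb E_u\psi(\tau)\,\pi(du).$$

By (4), this is finite if and only if $\mathbb E_U\psi(\tau)$ is finite.

At the end of any gap, before the coin is tossed, the conditional probability of at least $r$ further gaps is $(1-\beta)^r$. Stopping at the first gap longer than $s$, we get $\mathbb E\#\{i\le I:\tau_i>s\}\le\beta^{-1}\mathbb P(\tau^*>s)$. Hence

$$\mathbb E\psi(\tau^*)\le\mathbb E\sum_{i\le I}\psi(\tau_i)\le\beta^{-1}\mathbb E\psi(\tau^*).$$

(iii) Since $\tau^*\le\ell_1$, it remains to bound $\mathbb E\psi(\ell_1)$ by a multiple of $\mathbb E\psi(\tau^*)$. Stop when the sum of the gaps first exceeds $s$. If $\ell_1>2s$ and $\tau^*\le s/r$, at least $r-1$ further gaps must follow. Thus

$$\mathbb P(\ell_1>2s)\le\mathbb P(r\tau^*>s)+(1-\beta)^{r-1}\mathbb P(\ell_1>s).$$

Let $\psi(2n)\le D\psi(n)$ for all $n$, and put $\psi_m=\psi\wedge m$. Multiply by $\psi_m(s+1)-\psi_m(s)$ and sum over the integers $s\ge1$. This gives

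$$D^{-1}\mathbb E\psi_m(\ell_1)\le\mathbb E\psi_m(\lceil\ell_1/2\rceil)\le\mathbb E\psi(r\tau^*)+(1-\beta)^{r-1}\mathbb E\psi_m(\ell_1).$$

Choose $r$ with $(1-\beta)^{r-1}\le1/(2D)$ and let $m\to\infty$. Then $\mathbb E\psi(\ell_1)\le2D^{r+1}\mathbb E\psi(\tau^*)$. □

**Proof of Lemma 3.** (i) Write $n=n_j$ and $s_l=n2^{-l-2}$ for $l\ge0$. Suppose that $T_k>n/2$, and let $i$ index a longest cycle among the first $k$. Either $\ell_i>s_0$, or $s_l<\ell_i\le s_{l-1}$ for some $l\ge1$. In the second case, with $s=s_{l-1}$,

$$\sum_{i'\le k,\ i'\ne i}(\ell_{i'}\wedge s)>n/4 .$$

Fix $i$ and $l$. Since $e^z\le1+2z$ on $[0,1]$, this last event has probability at most

$$\exp\Big\{\frac{2k\,\mathbb E(\ell_1\wedge n)-n/4}{s}\Big\}\le\exp\Big\{-\frac n{8s}\Big\}=\exp\{-2^{l-2}\}.$$

By the Cauchy–Schwarz inequality, its intersection with $F_i$ has probability at most $\eta\exp\{-2^{l-3}\}$. That intersection is independent of $\ell_i$. In the first case we use $\mathbb P(F_i)\le\eta$ and the same independence. Summing over $i$ and $l$ gives (10) with

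$$q_j=2^{j+1}\sum_{l\ge0}\exp\{-2^{l-3}\}\,\mathbb P(2^{l+2}\ell_1>n_j).$$

For every $m$ we have $\sum_j2^j1\{m>n_j\}\le2\psi(m)$. So, with $D$ as above,

$$\sum_jq_j\le4\,\mathbb E\psi(\ell_1)\sum_{l\ge0}D^{l+2}\exp\{-2^{l-3}\}<\infty .$$

(ii) Assume the two conditions in (b), and fix a positive integer $\lambda$. For large $j$, apply (10) with $k=\lambda2^j$, $\eta=1$ and each $F_i$ the sure event. By the Borel–Cantelli lemma, a.s. $N_{n_j}\ge\lambda2^j$ for large $j$. Hence $\liminf N_n/\psi(n)\ge\lambda/2$, and $\lambda$ is arbitrary.

Conversely, let $N_n/\psi(n)\to\infty$ a.s. Fatou's lemma and Lemma 2(a) give $g(n)/\psi(n)\to\infty$. Also, $\psi(\ell_k)\le\psi(\sigma_k)=o(k)$ a.s. The second Borel–Cantelli lemma then gives $\mathbb E\psi(\ell_1)<\infty$. □

**Reduction to cycle sums.** Assume Condition 1 and $t_0>0$, and let the weights be admissible. Let $Z_n^0$ and $Z_n^1$ be the denominator and the numerator of (1). Put $Q_n=B(x,h_n)\times B(y,h_n)$ and

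$$f_n^0(u,v)=a_n(u)1_C(u),\qquad f_n^1(u,v)=f_n^0(u,v)\,b_n(v)1_{B(y,\delta)}(v).$$

By (4), Condition 1(b) and the concentration of the weights,

$$\Pi f_n^0\to p_0,\qquad\Pi f_n^1\to p_0t_0. \tag{19}$$

For a fixed large $M$, both functions satisfy the hypotheses of Lemma 1(a) with $\Gamma=\Gamma_n$. They satisfy those of Lemma 1(b), with $\gamma=\gamma_n(y)$, as soon as $\gamma_n(y)\le\beta^2/16$. For $f_n^0$ we may also take $\Gamma=\gamma_n(x)$ in part (a). Thus

$$\mathbb E\xi_1(f_n^1)^2\le c/\Gamma_n,\qquad\mathbb E\xi_1(f_n^0)^2\le c\,\gamma_n(y)/\Gamma_n. \tag{20}$$

Increasing $M$ if necessary, we have a.s., for $e=0,1$ and $n\to\infty$,

$$S_{N_n}(f_n^e)\le Z_n^e\le S_{N_n+1}(f_n^e)+M\sigma_0/\Gamma_n+o(N_n). \tag{21}$$

Indeed, each term of $Z_n^e$ up to time $\sigma_0$ is at most $M/\Gamma_n$. After that time, truncation removes at most $S_{N_n+1}(R_{n,\delta})$. Put $R_m^*=\sup_{n\ge m}R_{n,\delta}$. The strong law gives $\limsup_nS_{N_n+1}(R_{n,\delta})/N_n\le\Pi R_m^*$ for all large $m$, and $\Pi R_m^*\to0$ by dominated convergence.

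By (19) and (21), strong consistency follows once we show that, a.s.,

$$N_n\Gamma_n\to\infty\quad\text{and}\quad\sup_{m\ge N_n}\big|S_m(f_n^e)/m-\Pi f_n^e\big|\to0,\quad e=0,1. \tag{22}$$

**Proof of Theorem 1.** By (11), $\nu\{y\}=0$, so each $\xi_i(f_n^e)$ depends on the $i$th cycle alone. The sequence $\psi(n)=1/\Gamma_n$ is moderate. By Lemma 2, (12) means $\mathbb E\psi(\ell_1)<\infty$, and we may replace $G$ by $g$ in (13).

Call $(m_j)$ a *scale sequence* if $\kappa^{-1}2^{-j}\le\Gamma_{m_j}\le2^{-j}$ for large $j$. By Condition 2, these inequalities hold for $m_j=n_j$ and for every $m_j\in[n_j,n_{j+1})$.

(i) *Single cycles are negligible.* Fix a scale sequence and $\epsilon>0$. We claim that there is a constant $r_0$ such that, a.s., for all large $j$,

$$\max_{i\le2k}\xi_i(f_{m_j}^e)\le\epsilon k\qquad\text{for all }k\ge2^{r_0+j},\ e=0,1. \tag{23}$$

By (11), $\gamma_{m_j}(y)\le j^{-\theta/2}$ for large $j$. A violation with $2^{r+j}\le k<2^{r+j+1}$ requires $\Gamma_{m_j}\xi_i(f_{m_j}^e)>\epsilon2^r/\kappa$ for some $i\le2^{r+j+2}$. For large $r$, (8) bounds the probability of this by $2^{r+2}j^{-c\epsilon2^r}$. If $r_0$ is large enough, these bounds are summable over $r\ge r_0$ and large $j$, and the claim follows.

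(ii) *Sufficiency along a scale sequence.* Assume (12) and (13). Then $2^{-j}g(n_j)\to\infty$, and hence $g(n)\Gamma_n\to\infty$. By Lemma 3(b), $N_n\Gamma_n\to\infty$ a.s. Fix $e$ and a scale sequence, and write $f=f_{m_j}^e$. We show that

$$\sup_{m\ge N_{n_j}}|S_m(f)/m-\Pi f|\to0\quad\text{a.s. as }j\to\infty. \tag{24}$$

Let $0<\epsilon<1/2$. For $r\ge0$ and $k=2^{r+j}$, let $D_{j,r}$ be the event that

$$T_k>n_j/2,\qquad\max_{m\le k}|S_m(f)-m\Pi f|>2\epsilon k,\qquad\max_{i\le k}\xi_i(f)\le\epsilon k .$$

By (6), $\mathbb P(D_{j,r})\le4\exp\{-c2^r\}$. For large $j$, the sum over those $r$ for which $k>g(n_j)/16$ is therefore at most $c'\exp\{-c2^{-j}g(n_j)/16\}$. This is summable in $j$ by (13).

Now let $k\le g(n_j)/16$. Let $F_i$ be the event that the maximal deviation, with the $i$th summand omitted, exceeds $\epsilon k$. For large $j$, every summand has absolute value at most $\epsilon k$ on $D_{j,r}$. So $D_{j,r}\subset F_i$ for all $i\le k$, and (6) and (10) give

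$$\mathbb P(D_{j,r})\le2^{r+1}\exp\{-c2^{r-1}\}\,q_j .$$

This is summable in $j$ and $r$. Hence a.s. no $D_{j,r}$ occurs for large $j$.

Suppose that $|S_m(f)/m-\Pi f|>4\epsilon$ for some $m\ge N_{n_j}$. Let $k$ be the power of 2 with $k/2\le m<k$. Then $\sigma_k>n_j$. For large $j$ we have $\sigma_0\le n_j/2$ and $k>N_{n_j}\ge2^{r_0+j}$, so by (23) one of the events $D_{j,r}$ occurs. This proves (24).

(iii) *Sufficiency along all integers.* Integrating Definition 2(a) shows that $w_n$ and $w_n'$ are nonincreasing. Their product varies by a bounded factor on $[n_j,n_{j+1})$. Given $\epsilon>0$, split this range into at most $J$ intervals, with $J$ independent of $j$, on each of which the product varies by a factor of at most $1+\epsilon$. The same bound then holds for $w_n$. If $[n',n'']$ is one of these intervals, then

$$(1+\epsilon)^{-1}f_{n''}^e\le f_n^e\le(1+\epsilon)f_{n'}^e,\qquad n'\le n\le n''.$$

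The endpoints can be arranged into $2J$ scale sequences, with $n_j$ filling any missing entry. Apply (24) to each of them, use $N_n\ge N_{n_j}$ and (19), and let $\epsilon\to0$. This gives (22) and proves sufficiency.

(iv) *For local weights, consistency forces $g(n)\Gamma_n\to\infty$.* Suppose that $g(n)\Gamma_n\le\Lambda$ along a subsequence, and work along it. Put $m=\lceil6\Lambda/\Gamma_n\rceil$ and $k=16m$.

Since $\mathbb P(\xi_1(f_n^1)>0)\le\Pi(Q_n)\le c\Gamma_n$, the event $S_k(f_n^1)=0$ has probability bounded away from zero. By (20), $S_k(f_n^0)\ge p_0k/2$ with probability tending to one. The next $m$ cycles are independent of these events. By (9) and Markov's inequality, with probability at least $1/2$ their total length exceeds $n$ and they contribute at most $4p_0t_0m$ to the numerator. Finally, a.s. $X_i\ne y$ for all $i\ge2$. So the times up to $\sigma_0$ contribute nothing to the numerator, with probability tending to one.

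On the intersection of these events, $t_n(x,y)=0$ if $n\le\sigma_k$, and $t_n(x,y)\le t_0/2$ otherwise. Thus even convergence in probability fails.

For the rest of the proof we may therefore assume that $g(n)\Gamma_n\to\infty$.

(v) *A lower bound for deviations.* Put $\chi_i=\xi_i(f_n^1)-t_0\xi_i(f_n^0)$. Then $\mathbb E\chi_1\to0$ and $\mathbb E\chi_1^2\le c/\Gamma_n$. We claim that there are constants $\epsilon,\lambda_0,c_1>0$ such that, for large $n$ and $\lambda_0/\Gamma_n\le k\le g(n)/32$,

$$\mathbb P\Big(\sum_{i\le k}\chi_i\le-\epsilon k,\ \ S_k(f_n^0)\le c_1k,\ \ T_k\le n/4\Big)\ge\tfrac14\exp\{-c_1k\Gamma_n\}. \tag{25}$$

Write $f=f_n^1$, $\xi=\xi_1(f)$ and $\zeta=\xi_1(f_n^0)$. Change the law of each of the first $k$ cycles by the density $e^{-\Gamma_n\xi}/z$. By Jensen's inequality, $e^{-M\Gamma_n}\le z\le1$.

Since $\xi$ is at least as large as each of its terms, and $\Gamma_nf\le M$,

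$$\mathbb E\,\xi(1-e^{-\Gamma_n\xi})\ge\Pi\big(f(1-e^{-\Gamma_nf})\big)\ge c\,\Gamma_n\Pi(f^2)\ge c\,\Gamma_n\frac{(\Pi(f1_{Q_n}))^2}{\Pi(Q_n)}\ge c' .$$

The last inequality uses (4) and Definition 2(b). On the other hand, by (20),

$$\mathbb E\,\zeta(1-e^{-\Gamma_n\xi})\le\Gamma_n\mathbb E(\zeta\xi)\le c\,\gamma_n(y)^{1/2}\to0 .$$

So there is $\epsilon>0$ such that, for large $n$, the mean of $\chi_1$ under the new law is at most $-2\epsilon$.

The new density of one cycle is at most 2 for large $n$. The new means of $\chi_1^2$, $\zeta$ and $\ell_1\wedge n$ are therefore at most $c/\Gamma_n$, $2M$ and $2n/g(n)$. Take $c_1=8M$ and $\lambda_0$ large. By the inequalities of Chebyshev and Markov, each of the three requirements in (25) fails with new probability at most $1/4$. The original law of the $k$ cycles is at least $z^k$ times the new law, and (25) follows.

(vi) *Two tools for necessity.* By (21),

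$$Z_n^1-t_0Z_n^0\le\sum_{i\le N_n}\chi_i+\xi_{N_n+1}(f_n^1)+M\sigma_0/\Gamma_n+o(N_n). \tag{26}$$

To disprove strong consistency, it suffices to find, with positive probability, a sequence of pairs $(n,k)$ with $n\to\infty$ along which

$$Z_n^1-t_0Z_n^0\le-\epsilon k/4\quad\text{and}\quad Z_n^0=O(k). \tag{27}$$

We also use a form of the Feller–Chung lemma. Let $A_k$ be independent events with $\sum\mathbb P(A_k)=\infty$. Let $A_k'$ be independent of $\sigma(A_k,A_{k+1},\dots)$, with $\mathbb P(A_k')\ge c$ for large $k$. Then

$$\mathbb P(A_k\cap A_k'\text{ infinitely often})\ge c. \tag{28}$$

Indeed, decomposing according to the last $k\in[m,m']$ for which $A_k$ occurs gives $\mathbb P(\bigcup_{k=m}^{m'}(A_k\cap A_k'))\ge c\,\mathbb P(\bigcup_{k=m}^{m'}A_k)$. Now let $m'\to\infty$ and then $m\to\infty$.

(vii) *Necessity of (12).* If (12) fails, then $\sum_j2^j\mathbb P(\ell_1\ge n_j)=\infty$. Fix $s$ with $\mathbb P(\sigma_0\le s)>0$, and fix a large integer $\lambda$. To each $k$ with $\lambda2^j\le k<\lambda2^{j+1}$ attach $n=n_j$. Then $\lambda/\kappa\le k\Gamma_n\le2\lambda$ for large $j$.

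Let $A_k=\{\ell_{k+1}\ge n\}$, and let $A_k'$ be the intersection of $\{\sigma_0\le s\}$ with the event in (25). Since $g(n)\Gamma_n\to\infty$, the bound (25) applies for large $k$, and $\mathbb P(A_k')$ is bounded below. By (28), with positive probability $A_k\cap A_k'$ occurs infinitely often.

For large $k$, this event implies $N_n=k$. If $\lambda$ was chosen large enough, it also implies $M\sigma_0/\Gamma_n\le\epsilon k/4$, and (23) gives $\xi_{k+1}(f_n^e)\le\epsilon k/4$ for all large $k$. Now (21) and (26) yield (27).

(viii) *Necessity of (13).* Write $g_j=g(n_j)$, and recall that $2^{-j}g_j\to\infty$. Suppose that $\sum_j\exp\{-2\alpha2^{-j}g_j\}=\infty$ for some $\alpha>0$.

Group the indices $j$ according to the value of $i=\lfloor\log_2g_j\rfloor$. If $j^*$ is the largest member of a group and $i$ is large, the sum over that group is at most

$$\sum_{r\ge0}\exp\{-\alpha2^r2^{-j^*}g_{j^*}\}\le c\exp\{-\alpha2^{-j^*}g_{j^*}\}.$$

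Put $\eta=\min\{1/32,\alpha/c_1\}$, $k_j=\lfloor\eta g_j\rfloor$ and $l_j=\lceil6g_j\rceil$. Keep only the indices $j^*$ for which $i$ is large and lies in a suitable residue class modulo a large integer. This gives a set $\mathcal J$ such that the intervals $(k_j,2k_j+l_j]$, $j\in\mathcal J$, are disjoint and

$$\sum_{j\in\mathcal J}\exp\{-\alpha2^{-j}g_j\}=\infty .$$

For $j\in\mathcal J$, write $n=n_j$, $k=k_j$ and $l=l_j$, and note that $k\Gamma_n\to\infty$. Let

$$A_j'=\Big\{T_k\le n/4,\ \sum_{i\le k}\chi_i\le\epsilon k/4,\ S_k(f_n^0)\le c_1k\Big\}.$$

By (9) and Chebyshev's inequality, $\mathbb P(A_j')\ge1/2$ for large $j$. Let $A_j$ be the event that both of the following hold:

- cycles $k+1,\dots,2k$ satisfy the three requirements in (25);
- the next $l$ cycles have total length greater than $n$, their sum of $\xi_i(f_n^0)$ is at most $c_1l$, and all their partial sums of $\chi_i$ are at most $\epsilon k/4$.

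We have $l\,\mathbb E\chi_1=o(k)$ and $l\,\mathbb E\chi_1^2=o(k^2)$. By (9), (20) and Kolmogorov's inequality, the second requirement has probability at least $1/2$ for large $j$. Thus $\mathbb P(A_j)\ge\frac18\exp\{-\alpha2^{-j}g_j\}$.

The events $A_j$ depend on disjoint blocks of cycles, and $A_j'$ depends on cycles that precede the block of $A_j$. By (28), with positive probability $A_j\cap A_j'$ occurs infinitely often. Once $\sigma_0\le n/2$, this event implies

$$2k\le N_n<2k+l\qquad\text{and}\qquad\sum_{i\le N_n}\chi_i\le-\epsilon k/2 .$$

The other terms in (26) are $o(k)$, by (23) and $k\Gamma_n\to\infty$. Also $Z_n^0=O(k)$ by (21). This gives (27) and completes the proof. □

**Proof of Theorem 2.** (i) The sequence $\psi(n)=\log(n+1)/\Gamma_n$ is moderate. By Lemmas 2 and 3(b), (14) holds if and only if $N_n/\psi(n)\to\infty$ a.s. Given $\epsilon>0$, (7) and the Borel–Cantelli lemma provide a constant $\lambda$ such that, a.s.,

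$$\sup_{m\ge\lambda\psi(n)}|S_m(f_n^e)/m-\Pi f_n^e|\le\epsilon\quad\text{for large }n. \tag{29}$$

Hence (14) implies (22), and sufficiency follows.

(ii) Suppose now that (14) fails and that $\nu$ has no atoms near $y$. Let $t_n$ be the estimate with uniform weights. We may assume that $t_n\to t_0$ a.s., since otherwise these weights prove the assertion. Let

$$H_n=\#\{k\le n:(X_k,X_{k+1})\in Q_n\}=\Gamma_nZ_n^1 .$$

The bound (29) does not depend on (14). Together with (21) and the monotonicity of $S_m$ in $m$, it gives $H_n\le c(N_n\Gamma_n+\log n)$ for large $n$, a.s.

With positive probability, $\liminf N_n/\psi(n)<\infty$. For $n/2\le m\le n$ we have $N_m\Gamma_m\le\kappa N_n\Gamma_n$. So there is a constant $c_2$ such that, with positive probability,

$$\max_{n/2\le m\le n}H_m\le c_2\log n\quad\text{for infinitely many }n.$$

Choose an integer $r\ge2$ with $(1-1/r)^{c_2}\ge e^{-1/2}$. Each such range of $m$ contributes at least $\sqrt n/2$ to the series below, and therefore

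$$\mathbb P\Big(\sum_m(1-1/r)^{H_m}=\infty\Big)>0. \tag{30}$$

(iii) Those of $X_2,X_3,\dots$ that fall in the atomless neighborhood of $y$ are a.s. distinct. For large $n$ we can therefore partition $B(y,h_n)$ into finitely many Borel cells, so small that with probability at least $1-n^{-2}$ no cell contains two of $X_2,\dots,X_{n+1}$.

Divide each cell into $r$ parts of equal $\nu$-measure, and delete one part chosen uniformly at random. Make these choices independently for all cells and all $n$, and independently of the chain. Keep $a_n$ uniform, and let $b_n$ be the uniform density on what remains of $B(y,h_n)$. Every outcome of the deletions gives admissible local weights. Call the resulting estimate $t_n'$.

If none of the $H_n$ transitions in $Q_n$ ends in a deleted part, then $t_n'=\frac r{r-1}t_n$. Given the chain, these events are independent for different $n$, and a.s. their probabilities equal $(1-1/r)^{H_n}$ for large $n$. By (30) and the second Borel–Cantelli lemma, $\limsup t_n'\ge\frac r{r-1}t_0$ with positive probability. By Fubini's theorem, the same is true for some fixed outcome of the deletions. □

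**Proof of Theorem 3.** (i) Suppose that $t(x,y)>0$. Since $\pi$ is finite, $\mathbb E\ell_1<\infty$ and $N_n/n\to1/\mathbb E\ell_1$ a.s. Condition (15) gives $n\Gamma_n\to\infty$. It also makes the bounds (7), with $k=\lceil n/(2\mathbb E\ell_1)\rceil$, summable in $n$. Thus (22) holds.

(ii) Suppose that the chain is uniformly ergodic. Condition 1(b) and Definition 1(b) imply (16), because $\Pi R_{n,\delta}\to0$ for every $\delta>0$. So it suffices to work under (16).

By Theorem 16.0.2 of Meyn and Tweedie (1993), there are $m\ge1$, $\beta\in(0,1)$ and a probability measure $\mu$ such that $P^m(u,\cdot)\ge\beta\mu$ for all $u\in E$. Put $r=m+1$. For each $s\in\{1,\dots,r\}$, the pairs $(X_{s+ir},X_{s+ir+1})$, $i\ge0$, form a Markov chain with stationary law $\Pi$. This chain satisfies (5) on its whole state space, with minorizing law $\mu(du)P(u,dv)$.

The proof of Lemma 1(a) used only the minorization. It therefore applies to this chain and to the functions $a_n(u)$ and $a_n(u)b_n(v)$ of its state, with $\Gamma=\Gamma_n$ and no truncation. As in (i), the averages of these functions over the pairs with $s+ir\le n$ converge a.s. to the limits in (16). Summing over $s$ gives $Z_n^0/n\to p(x)$ and $Z_n^1/n\to p(x)t(x,y)$ a.s. □

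**Proof of Corollary 1.** By the growth assumption and Lemma 2(a), there is a fixed $m$ such that $\mathbb E(\ell_1\wedge mn)\ge2\,\mathbb E(\ell_1\wedge n)$ for large $n$. Also, $\mathbb E(\ell_1\wedge mn)-\mathbb E(\ell_1\wedge n)\le mn\,\mathbb P(\ell_1>n)$. Hence

$$\frac1{m\,g(n)}\le\mathbb P(\ell_1>n)\le\frac1{g(n)} .$$

For moderate $\psi$, (17) is therefore equivalent to $\mathbb E\psi(\ell_1)<\infty$. This moment condition implies $\psi(n)\mathbb P(\ell_1>n)\to0$, that is, $g(n)/\psi(n)\to\infty$. With Lemma 2, this proves the assertion about (14). With Lemma 3(b), it proves the equivalence of (b) and (c), since $\sum_{k\le n}1_U(X_k)\sim N_n/\beta$ a.s.

Finally, (b) is equivalent to (12), and it gives

$$\sum_j\frac{2^j}{g(n_j)}\le c+m\sum_j2^j\,\mathbb P(\ell_1>n_j)<\infty .$$

Since $e^{-z}\le1/z$, (13) follows. Theorem 1 now shows that (a) and (b) are equivalent. □
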